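\documentclass[aps,twocolumn,pre]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\tf}{t_\mathrm{f}}
\newcommand{\lf}{\lambda_\mathrm{f}}
\newcommand{\qf}{q_\mathrm{f}}
\newcommand{\Ae}{A_\mathrm{e}}
\newcommand{\ave}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Dragging an active particle with a harmonic trap: minimum work protocols from a single square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the minimum work protocols that Sch\"uttler, Garcia-Millan, Cates and Loos found for an overdamped active particle in a one-dimensional harmonic trap, moved in a time $\tf$ after at most one initial measurement. For a trap of fixed stiffness $k$ and unit friction, the initial and final spring energies together act as an additional time $2/k$ of dragging. On the lengthened interval, completing one square gives the protocol, its work, and its uniqueness and global optimality among piecewise smooth protocols with jumps. For run-and-tumble and active Ornstein-Uhlenbeck particles, the mean gain from measuring the self-propulsion becomes a temporal variance, which shows that it is positive and, at fixed propulsion strength, largest at a finite persistence time. The cost of measurement error follows from a tangent-line argument. We also prove that run-and-tumble particles have the higher information efficiency, bounded by $1/(4\ln2)$, for an engine stroke that starts in the steady state and takes at face value a reading whose Gaussian error is smaller than the propulsion strength.
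\end{abstract}

\maketitle

\section{Introduction}

Driving a small system in finite time costs work, and optimal control asks how little is enough \cite{blaber}. The standard solvable example is a colloid pulled by a harmonic trap. Its best protocol is a ramp between two jumps \cite{schmiedl}, and a position measurement at the start lowers the cost \cite{abreu}. Sch\"uttler, Garcia-Millan, Cates and Loos solved the corresponding problem for run-and-tumble particles (RTPs) and active Ornstein-Uhlenbeck particles (AOUPs) \cite{source,companion}. Their central result is the optimal protocol, with its average work, after an initial measurement. From it they deduce when feedback pays and construct an information engine.

The solution has since been extended to arbitrary mean forces \cite{olsen}, to positional feedback \cite{stutzer}, and to particles with inertia \cite{yao}. These derivations share one route. An Euler-Lagrange equation fixes the mean path up to a constant, a second optimization involving the boundary term fixes the constant, and the path is substituted back to find the work. That the stationary path is a global minimum rests on a further convexity argument.

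In this work, we replace those steps by one identity. We absorb the boundary terms into the bulk integral by lengthening the time interval from $\tf$ to $\tf+2/k$. What remains is the fact that a function with a given integral has the least mean square when it is constant. No variation is taken and there is no second optimization.

Completing squares is a standard device of linear-quadratic control, and we claim no novelty for it. A closely analogous control problem arises in optimal trading \cite{obizhaeva}, where it has been solved with a general drift \cite{lorenz} and reduced to standard linear-quadratic form \cite{ackermann}. Olsen \textit{et al.}\ expressed the quasistatic work through the temporal variance of the force \cite{olsen}. Our contribution is the lengthened interval, which gives the short proof and an exact variance formula at every duration, together with a tangent-line treatment of measurement error.

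We state and prove the main result in Sec.~\ref{sec:model}, and apply it to open-loop control (Sec.~\ref{sec:open}), closed-loop control (Sec.~\ref{sec:closed}) and the engine (Sec.~\ref{sec:engine}). We conclude in Sec.~\ref{sec:conclusion}. One entropy estimate is placed in the appendix. No result of Refs.~\cite{source,companion} is assumed.

\section{Model}\label{sec:model}

\subsection{Dynamics and steady state}

A particle with unit friction moves in the potential $V(x,\lambda)=k(x-\lambda)^2/2$ according to
\begin{equation}\label{eq:langevin}
\dd x=[k(\lambda-x)+v]\,\dd t+\sqrt{2D}\,\dd B ,
\end{equation}
where $k>0$, $D\ge0$, and $B$ is a Brownian motion with $B(0)=0$. The self-propulsion $v$ is stationary and independent of $B$. For an RTP it flips between $\pm\omega$ at rate $1/(2\tau)$. For an AOUP it is an Ornstein-Uhlenbeck process with variance $\omega^2$ and relaxation time $\tau$. We take $\omega,\tau>0$. Both are reversible Markov processes with mean zero, and with $v_0=v(0)$ both obey
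\begin{equation}\label{eq:v}
\ave{v(t)\,|\,v_0}=v_0e^{-|t|/\tau},\qquad t\in\mathbb R .
\end{equation}
The trap rests at the origin for $t<0$, so the initial position is
\begin{equation}\label{eq:x0}
x_0=\int_{-\infty}^0e^{kt}\big(v\,\dd t+\sqrt{2D}\,\dd B\big).
\end{equation}
In particular, $\ave{x_0}=0$ and $\ave{x_0\,|\,v_0}=v_0/(k+1/\tau)$.

\subsection{Central question: The least average work}

A protocol is a piecewise continuously differentiable function $\lambda$ on $[0,\tf]$, where $\tf>0$, with $\lambda(0)=0$ and $\lambda(\tf)=\lf$. It may have finitely many jumps, including at the two ends. Smooth motion of the trap costs $\partial_\lambda V\,\dd\lambda$, and a jump costs the change of $V$ at fixed $x$. The total work is therefore
\begin{equation}\label{eq:work}
W=\frac k2\lf^2-k\int_{[0,\tf]}x\,\dd\lambda ,
\end{equation}
where the Stieltjes integral includes the jumps.

The controller chooses $\lambda$ after learning the outcome $\alpha$ of a measurement of $(x_0,v_0)$. The measurement may be partial, absent, or corrupted by independent noise. Write $\ave{\cdot}_\alpha$ for the conditional average, and put $q=\ave{x}_\alpha$ and $u=\ave{v}_\alpha$. Averaging Eq.~\eqref{eq:langevin} gives
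\begin{equation}\label{eq:mean}
\dot q=k(\lambda-q)+u,\qquad q(0)=q_0 ,
\end{equation}
with $q_0=\ave{x_0}_\alpha$ and, by the Markov property, $u(t)=\ave{v_0}_\alpha e^{-t/\tau}$. Since $W$ is affine in $x$, the average $\ave W_\alpha$ is Eq.~\eqref{eq:work} with $q$ in place of $x$. The problem is thus deterministic, and it depends on the particle model only through $q_0$ and $u$.

\medskip\noindent\textbf{Main result.}
\textit{Let $q_0$ be any real number and $u$ any continuously differentiable function on $[0,\tf]$. Define}
\begin{equation}\label{eq:Td}
T=\tf+\frac2k,\qquad d=\lf-q_0-\frac12\int_0^{\tf}u\,\dd t .
\end{equation}
\textit{The minimum of $\ave W_\alpha$ over all protocols is}
\begin{equation}\label{eq:Wmin}
W^*=\frac{d^2}{T}-\frac k2q_0^2-\frac14\int_0^{\tf}u^2\,\dd t .
\end{equation}
\textit{The minimizer is unique up to its values at finitely many times. For $0<t<\tf$, its mean path and trap position are}
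\begin{subequations}\label{eq:opt}
\begin{align}
q^*(t)&=q_0+\frac dT\,t+\frac12\int_0^tu\,\dd t',\\
\lambda^*(t)&=q^*(t)+\frac{d}{kT}-\frac{u(t)}{2k}.
\end{align}
\end{subequations}

\subsection{Average work as a single square}\label{sec:proof}

We now prove this result. Fix any protocol and write $\qf=q(\tf)$. The energy $V(q,\lambda)$ changes by the work when the trap moves or jumps. By Eq.~\eqref{eq:mean}, the motion of $q$ changes it at the rate $-\dot q(\dot q-u)$. Hence the first law reads
\begin{equation}\label{eq:firstlaw}
\ave W_\alpha=\int_0^{\tf}\dot q(\dot q-u)\,\dd t+\frac k2\big[(\lf-\qf)^2-q_0^2\big].
\end{equation}

The bracket is a difference of squares, so it factors just as the integrand does. To use this, define a velocity $w$ and a propulsion $\tilde u$ on $[0,T]$ by
\begin{equation}\label{eq:extend}
(w,\tilde u)=
\begin{cases}
(\dot q,\ u), & t\le\tf,\\[2pt]
\big(\tfrac k2(\lf-\qf+q_0),\ kq_0\big), & t>\tf .
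\end{cases}
\end{equation}
On the added interval, of length $2/k$, we have $w-\tilde u=\frac k2(\lf-\qf-q_0)$. Therefore
\begin{equation}\label{eq:free}
\ave W_\alpha=\int_0^Tw(w-\tilde u)\,\dd t,\qquad \int_0^Tw\,\dd t=\lf .
\end{equation}

Put $g=w-\tilde u/2$. Then $w(w-\tilde u)=g^2-\tilde u^2/4$ and $\int_0^Tg\,\dd t=d$, so
\begin{equation}\label{eq:square}
\boxed{\ave W_\alpha=\frac{d^2}T-\frac14\int_0^T\!\tilde u^2\,\dd t+\int_0^T\!\Big(g-\frac dT\Big)^2\dd t .}
\end{equation}
The first two terms equal $W^*$. Thus $\ave W_\alpha\ge W^*$, with equality exactly when $g=d/T$ almost everywhere. On $(0,\tf)$ this condition says $q=q^*$, which by Eq.~\eqref{eq:mean} is equivalent to $\lambda=\lambda^*$ away from jump times. It then holds on the added interval too, because $g$ is constant there and has total integral $d$. This completes the proof.

\medskip
Equation~\eqref{eq:free} has a direct meaning. It is the cost of pulling a free swimmer, with propulsion $\tilde u$, through the distance $\lf$ in the time $T$. The added interval is only bookkeeping, and the real process still ends at $\tf$.

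Let a bar denote the time average over $[0,T]$. Since $d=\lf-T\bar{\tilde u}/2$, the minimum can also be written as
\begin{equation}\label{eq:variance}
W^*=\frac{\lf^2}T-\lf\,\bar{\tilde u}-\frac14\int_0^T(\tilde u-\bar{\tilde u})^2\,\dd t .
\end{equation}
This is an exact finite-time counterpart of the quasistatic decomposition in Ref.~\cite{olsen}.

\section{Optimal open-loop control}\label{sec:open}

\subsection{Optimal protocol}

Without a measurement, $q_0=0$ and $u=0$, just as for a passive particle. The main result gives the solution of Ref.~\cite{schmiedl},
\begin{equation}\label{eq:open}
\lambda^*(t)=\frac{\lf}T\Big(t+\frac1k\Big),\qquad W^*=\frac{\lf^2}T ,
\end{equation}
with a jump of $\lf/(kT)$ at each end.

\subsection{Variance of work}

For this protocol, Eq.~\eqref{eq:work} becomes
\[
W=\frac k2\lf^2-\frac{\lf}T\Big[x_0+x(\tf)+k\int_0^{\tf}x\,\dd t\Big].
\]
Integrating Eq.~\eqref{eq:langevin} shows that the bracket is $2x_0+\int_0^{\tf}v\,\dd t+\sqrt{2D}B(\tf)$ plus a constant. By Eq.~\eqref{eq:x0},
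\begin{equation}
W-\ave W=-\frac{\lf}T\int_{-\infty}^{\tf}h\,\big(v\,\dd t+\sqrt{2D}\,\dd B\big),
\end{equation}
where $h(t)=2e^{kt}$ for $t<0$ and $h(t)=1$ for $t\ge0$. (A related representation, for a fixed initial state, appears in Ref.~\cite{yao}.) The two noises are independent and $\int_{-\infty}^{\tf} h^2\,\dd t=T$, so
\begin{equation}
\Var W=\frac{2D\lf^2}T+\frac{\lf^2\omega^2}{T^2}\,J ,
\end{equation}
where
\begin{align}
J&=\iint_{-\infty}^{\tf}h(t)h(t')e^{-|t-t'|/\tau}\,\dd t\,\dd t'\nonumber\\
&=2\tau\tf+2\tau^2\,\frac{2/(k\tau)+(1-k\tau)(1-e^{-\tf/\tau})}{1+k\tau}.
\end{align}
The integrand is positive. For $\lf\ne0$, activity therefore raises the variance above the passive value $2D\lf^2/T$, by the same amount in both models.

\section{Optimal closed-loop control}\label{sec:closed}

\subsection{Optimal protocol and work per measurement}

An exact measurement of $v_0$ gives $u=v_0e^{-t/\tau}$. We have $q_0=x_0$ if the position is measured as well, and $q_0=v_0/(k+1/\tau)$ if it is not. In either case the main result reads
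\begin{subequations}\label{eq:closed}
\begin{align}
d&=\lf-q_0-\frac{\tau v_0}2(1-e^{-\tf/\tau}),\\
\lambda^*(t)&=q_0+\frac dT\Big(t+\frac1k\Big)+\frac{\tau v_0}2(1-e^{-t/\tau})\nonumber\\
&\quad-\frac{v_0}{2k}e^{-t/\tau},\\
W^*&=\frac{d^2}T-\frac k2q_0^2-\frac{\tau v_0^2}8(1-e^{-2\tf/\tau}).
\end{align}
\end{subequations}
These are the closed-loop solutions of Ref.~\cite{source}, valid for both RTPs and AOUPs. From now on only the self-propulsion is measured.

\subsection{Average gain and optimal persistence time}

In this case $\tilde u=v_0\phi$, with
\begin{equation}
\phi(t)=
\begin{cases}
e^{-t/\tau}, & 0\le t\le\tf,\\
k\tau/(1+k\tau), & \tf<t\le T .
\end{cases}
\end{equation}
Equation~\eqref{eq:variance} makes the minimum work a parabola in $v_0$,
\begin{subequations}\label{eq:parabola}
\begin{align}
W^*(v_0)&=\frac{\lf^2}T-\lf\bar\phi\,v_0-Av_0^2,\\
A&=\frac14\int_0^T(\phi-\bar\phi)^2\,\dd t .
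\end{align}
\end{subequations}
The coefficient $A$ is $\tau\Delta w$ in the notation of Ref.~\cite{source}. Averaging over $v_0$ gives the work $\lf^2/T-A\omega^2$. Since $\phi$ is not constant, $A>0$, and feedback strictly improves on open-loop control.

Now fix $k$, $\tf$ and $\omega$, and vary $\tau$. We have $0<\phi\le1$. For each $t>0$, $\phi(t)$ is continuous in $\tau$ and tends to $0$ as $\tau\to0$ and to $1$ as $\tau\to\infty$. Both limits are constant functions. By dominated convergence, $A$ is continuous in $\tau$ and vanishes in both limits. Being positive, it attains a maximum, so the average work is least at some $0<\tau^*<\infty$.

\subsection{Measurement uncertainty}\label{sec:error}

Let the reading be $y=v_0+\epsilon\zeta$, where $\epsilon>0$ and $\zeta$ is an independent standard Gaussian. As in Ref.~\cite{source}, the controller takes it at face value and runs the protocol that would be optimal if $v_0=y$. Denote the work averaged at given $v_0$ and $y$ by $W_y(v_0)$. Equations~\eqref{eq:work} and \eqref{eq:mean} define this function for all real $v_0$, also for an RTP.

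For a fixed protocol, the solution of Eq.~\eqref{eq:mean} is affine in $v_0$, and hence so is $W_y$. By the main result, this straight line never falls below the parabola $W^*$, and it meets the parabola at $v_0=y$. It is therefore the tangent there:
\begin{equation}\label{eq:tangent}
W_y(v_0)=W^*(v_0)+A(v_0-y)^2 .
\end{equation}
Averaging over $v_0$ and $y$ gives
\begin{equation}
\ave W=\frac{\lf^2}T-A(\omega^2-\epsilon^2).
\end{equation}
This controller beats open-loop control exactly when $\epsilon<\omega$.

\subsection{Information acquired}

Let $I$ be the mutual information between $y$ and $v_0$, and put $s=\omega^2/\epsilon^2$. In terms of differential entropy, $I=H(y)-H(\epsilon\zeta)$. The reading has variance $\omega^2+\epsilon^2$ in both models. It is Gaussian for an AOUP but not for an RTP, where its fourth cumulant is $-2\omega^4$. Among densities of a given variance, only Gaussians attain the maximum entropy \cite{cover}. Hence
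\begin{equation}\label{eq:info}
I_\mathrm{RTP}<I_\mathrm{AOUP}=\tfrac12\ln(1+s)
\end{equation}
for every $\epsilon>0$. Reference~\cite{source} checks this comparison numerically. In the appendix we show that
\begin{equation}\label{eq:infobound}
(1-1/s)\ln2<I_\mathrm{RTP}\le\ln2 .
\end{equation}

\section{Information engine}\label{sec:engine}

\subsection{Optimal protocol and extractable work}

An engine stroke consists of a measurement of $v_0$ followed by a protocol with a free end point $\lf$. We take each stroke to start in the steady state, which is the regime in which Ref.~\cite{source} evaluates the efficiency.

In Eq.~\eqref{eq:square}, the best end point is the one with $d=0$. The protocol is then Eq.~\eqref{eq:closed} with $d=0$. Its mean force is $k(\lambda^*-q^*)=-u/2$, the half-propulsion rule familiar from Ref.~\cite{cocconi}. Its work is $-\Ae v_0^2$, where
\begin{equation}\label{eq:Ae}
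\frac{\Ae}\tau=\frac1{4\tau}\int_0^T\!\phi^2\,\dd t
=\frac{k\tau}{2(1+k\tau)^2}+\frac{1-e^{-2\tf/\tau}}8 .
\end{equation}
Thus $0<\Ae/\tau<1/4$, and the upper value is approached for $k\tau=1$ and $\tf\to\infty$.

For a noisy reading taken at face value, the tangent argument of Sec.~\ref{sec:error} applies unchanged to the parabola $-\Ae v_0^2$. The mean extracted work is $\Ae(\omega^2-\epsilon^2)$ in both models, which is positive exactly when $\epsilon<\omega$.

\subsection{Information efficiency}

We adopt the convention of Ref.~\cite{source}, which assigns the cost $D_vI$ to a measurement, with $D_v=\tau\omega^2$. The ratio of extracted work to this cost is
\begin{equation}
\eta=\frac{1-1/s}{I}\,\frac{\Ae}\tau .
\end{equation}
For $0<\epsilon<\omega$, Eqs.~\eqref{eq:info}--\eqref{eq:Ae} give
\begin{equation}\label{eq:eta}
0<\eta_\mathrm{AOUP}<\eta_\mathrm{RTP}<\frac1{4\ln2}.
\end{equation}
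The constant is sharp. Since $I_\mathrm{RTP}\le\ln2$, it is approached by an RTP with $k\tau=1$ as $\tf\to\infty$ and $\epsilon\to0$.

The bound does depend on taking the reading at face value. By the main result, the best controller uses $\ave{v_0\,|\,y}$ in place of $y$. For an AOUP it extracts $\Ae\omega^2s/(1+s)$ on average. Its efficiency tends to $2\Ae/\tau$ as $s\to0$, and so can come arbitrarily close to $1/2$.

\section{Conclusion}\label{sec:conclusion}

For the average work, moving a harmonic trap for a time $\tf$ is equivalent to pulling a free swimmer for a time $\tf+2/k$. This equivalence reduces the optimization in Ref.~\cite{source} to the single square in Eq.~\eqref{eq:square}, for any initial mean position and any smooth mean propulsion. It explains the recurring denominator $\tf+2/k$. It also explains why measuring the self-propulsion brings no average gain at zero or infinite persistence when the target is fixed: in both limits the extended propulsion is constant in time.

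The argument relies on a harmonic trap of fixed stiffness. We have not revisited the supplementary topics of Ref.~\cite{source}, namely the asymptotics of $\tau^*$, correlations between engine cycles, the simulated work distributions, and the cost functional that includes internal work.

\appendix
\section{Information bound for an RTP}

The estimate is of Bhattacharyya type, as is common for binary-input channels \cite{arikan}. By Bayes' rule, the posterior probability of the true value $v_0=\pm\omega$ is $1/(1+r)$, where $r=e^{-2v_0y/\epsilon^2}$. Hence
\begin{equation}
I_\mathrm{RTP}=\ln2-\ave{\ln(1+r)}\le\ln2 .
\end{equation}
For $a\ge1$ we have $2\ln a\le2a/e$ and $2\ln a\le a-1/a$. Multiplying these inequalities at $a=\sqrt{1+r}$ gives $\ln(1+r)\le\sqrt{2r/e}$. Also,
\[
\ave{\sqrt r}=\ave{e^{-s-v_0\zeta/\epsilon}}=e^{-s/2}\le\frac{2}{es}.
\]
Therefore $\ave{\ln(1+r)}\le(2/e)^{3/2}/s$. Since $(2/e)^{3/2}<0.64<\ln2$, Eq.~\eqref{eq:infobound} follows.

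\begin{thebibliography}{99}

\bibitem{blaber} S.~Blaber and D.~A. Sivak, ``Optimal control in stochastic thermodynamics,'' J. Phys. Commun. \textbf{7}, 033001 (2023).

\bibitem{schmiedl} T.~Schmiedl and U.~Seifert, ``Optimal finite-time processes in stochastic thermodynamics,'' Phys. Rev. Lett. \textbf{98}, 108301 (2007).

\bibitem{abreu} D.~Abreu and U.~Seifert, ``Extracting work from a single heat bath through feedback,'' Europhys. Lett. \textbf{94}, 10001 (2011).

\bibitem{source} J.~Sch\"uttler, R.~Garcia-Millan, M.~E. Cates, and S.~A.~M. Loos, ``Active particles in moving traps: minimum work protocols and information efficiency of work extraction,'' arXiv:2501.18613.

\bibitem{companion} R.~Garcia-Millan, J.~Sch\"uttler, M.~E. Cates, and S.~A.~M. Loos, ``Optimal closed-loop control of active particles and a minimal information engine,'' arXiv:2407.18542.

\bibitem{olsen} K.~S. Olsen, R.~Goerlich, Y.~Roichman, and H.~L\"owen, ``Harnessing non-equilibrium forces to optimize work extraction,'' arXiv:2504.07049.

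\bibitem{stutzer} L.~T. Stutzer and S.~A.~M. Loos, ``Optimal-work feedback on particles with activity --- gliding on active fluctuations using positional information,'' arXiv:2609.02720.

\bibitem{yao} K.~Yao, R.~Bao, and Z.~Hou, ``Finite-time minimum-work protocols for underdamped traps driven by active forces,'' arXiv:2610.38653.

\bibitem{obizhaeva} A.~A. Obizhaeva and J.~Wang, ``Optimal trading strategy and supply/demand dynamics,'' J. Financ. Mark. \textbf{16}, 1 (2013).

\bibitem{lorenz} C.~Lorenz and A.~Schied, ``Drift dependence of optimal trade execution strategies under transient price impact,'' arXiv:1204.2716.

\bibitem{ackermann} J.~Ackermann, T.~Kruse, and M.~Urusov, ``Reducing Obizhaeva-Wang type trade execution problems to LQ stochastic control problems,'' arXiv:2206.03772.

\bibitem{cover} T.~M. Cover and J.~A. Thomas, \textit{Elements of Information Theory}, 2nd ed. (Wiley, 2006), Chap.~8.

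\bibitem{cocconi} L.~Cocconi, J.~Knight, and C.~Roberts, ``Optimal power extraction from active particles with hidden states,'' Phys. Rev. Lett. \textbf{131}, 188301 (2023).

\bibitem{arikan} E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' IEEE Trans. Inf. Theory \textbf{55}, 3051 (2009).

\end{thebibliography}

\end{document}
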